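\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\cp}{Cap}

\begin{document}

\begin{frontmatter}

\title{Potential flow networks with loops: The comb number and the cost of \textit{discrete} and \textit{selfish} operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A potential flow network can be made to meet its demands by throttling its edges, by switching them ON and OFF, or by letting every consumer draw until it is satisfied. In a branched network whose sinks share one potential, the depth of the tree limits the time lost by the last two methods. Most distribution systems, however, contain loops. \emph{Which property of a general topology decides the loss?}

We study arbitrary networks with the edge law $\Delta H=kQ^n$, $n\ge1$. The \emph{comb number} $\kappa$ is the largest number of sinks that can be joined by disjoint paths, avoiding the source, to one path leaving the source. For one source, sinks at a common potential and a valve on every edge, we prove that the worst-case ratio of discrete to continuous transport time is exactly $\kappa^{1-1/n}$ in every topology. If only the sinks and an arbitrary set of other edges have valves, this ratio and the price of anarchy both have worst cases between $\kappa^{1-1/n}$ and $304\kappa$. Hence, for $n>1$, they are bounded on a family of topologies if and only if $\kappa$ is. Finally, with a valve on every edge and no backflow from sinks, the ratio is at most $m^{1-1/n}$ for any number of sources and any terminal potentials, where $m$ is the length of the longest source--sink path. On branched networks this proves a conjecture of Das, Kurian and Narasimhan.
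\end{abstract}

\end{frontmatter}

\section{Introduction}

Water mains, gas pipelines and resistive circuits are \textit{potential flow networks}: the flow in an edge is fixed by the potentials at its ends \cite{rock,gross}. An operator who must deliver prescribed volumes can throttle the edges (continuous control), alternate between ON/OFF configurations (discrete control), or leave the valves to the consumers (selfish operation). Following a study of three-pipe systems \cite{vel}, Kurian and Narasimhan \cite{kn} compared the times these methods need in branched networks with all sinks at one potential. They obtained the factor $m^{1-1/n}$ for both discrete and selfish operation, where $m$ is the depth and $n$ the exponent of the edge law. Das, Kurian and Narasimhan \cite{dkn} conjectured from numerical evidence that the bound for discrete operation survives when the sinks have different potentials. The analysis of \cite{kn} rests on the tree structure, in which the withdrawals determine every edge flow. With loops, the flows solve a coupled nonlinear system, valves change the routes as well as the rates, and related switching problems are NP-hard \cite{gross}.

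This paper identifies the feature of a general topology that governs the comparison. It is the size of the largest comb, that is, of a main line with disjoint branches to sinks. For one source, sinks at a common potential and a valve on every edge, we determine the worst case of discrete operation exactly for every topology. The proof rests on a nonlinear substitute for the reciprocity theorem of linear circuits. The same quantity bounds the cost of selfish operation for such sinks, wherever the interior valves are placed. A separate argument proves the conjecture of \cite{dkn}, for sinks that do not return water, and extends it to looped networks with a valve on every edge.

\section{Problem statement}

\subsection{System description}\label{sec:system}

The topology is a finite connected undirected graph $G$ with a source $s$ and a nonempty set $T$ of sinks. As in \cite{kn}, every sink is a leaf, and the edge leading to it is called a terminal edge. The remaining nodes are junctions. A fully open edge $e$ obeys
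\begin{equation}\label{eq:law}
\Delta H=k_eQ^n,\qquad 0<k_e<\infty,\quad n\ge1,
\end{equation}
in either direction. We use the language of water networks and describe potentials by the \emph{drop} $w(x)$, which is the potential of the source minus that of node $x$. Thus $w(s)=0$, and sink $j$ has a prescribed drop $h_j>0$. When the sinks share one potential we take $h_j=1$.

A \emph{state} $(w,f)$ consists of drops with these prescribed values and a flow that is conserved at junctions and neither enters the source nor leaves a sink. An edge with flow $f_e>0$ is directed along its flow, $e=(x,x')$, and we write $\Delta_ew=w(x')-w(x)$. On every such edge we require
\begin{equation}
k_ef_e^n\le\Delta_ew\ \ \text{(continuous state)},\qquad
k_ef_e^n=\Delta_ew\ \ \text{(discrete state)}.
\end{equation}
In a continuous state the valve absorbs the difference. Edges without flow are closed. The flow into sink $j$ is denoted $q_j(f)$.

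This describes a network with a valve on every edge, which is our setting unless stated otherwise. More generally, a \emph{valve placement} is any set of edges containing the terminal edges, and an edge outside it must obey (\ref{eq:law}) in every state. In a branched network with one source the placement is immaterial. Each sink has a single supply path, so all throttling and closing can be moved to the terminal edges.

\subsection{Problem description}

A schedule is a finite list of states with durations. It meets a demand $D=(D_j)\ge0$, $D\ne0$, if it delivers exactly the volume $D_j$ to each sink $j$. Let $t_{cv}$ and $t_d$ be the infimal durations of continuous and discrete schedules meeting $D$. Selfish operation is defined as in \cite{kn}: all interior edges stay open, and each sink keeps its valve fully open until its demand is met. Let $t_s$ be its duration, and put
\[
\mathbf R=t_d/t_{cv},\qquad \mathrm{PoA}=t_s/t_{cv}.
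\]
For a fixed topology, exponent and placement, with the sinks at a common potential, let $\mathbf R^*(G)$ and $\mathrm{PoA}^*(G)$ be the suprema of these ratios over all resistances and demands. We address three questions.

$\mathcal P1$: \textit{What is $\mathbf R^*(G)$ for an arbitrary topology $G$?}

$\mathcal P2$: \textit{Which topologies keep the price of anarchy bounded?}

$\mathcal P3$: \textit{Which bounds remain valid when the potentials of the sinks differ?}

\section{Results}

\subsection{The comb number and its trivial bounds}\label{sec:comb}

A \emph{comb with $r$ teeth} consists of a path $P$ starting at $s$ and $r$ node-disjoint paths, none containing $s$, each joining a node of $P$ to a sink. A tooth may consist of its sink alone. The \emph{comb number} $\kappa=\kappa(G)$ is the largest possible $r$.

Shorten each tooth so that it meets $P$ only once, cut $P$ at the last tooth, and append that tooth to $P$. The comb becomes a subtree with a main line from $s$ to a sink and $r-1$ branches leaving it at distinct junctions. This is the shape of the class $\mathcal C$ of \cite{kn}. If $m$ is the largest number of edges on a source--sink path, then
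\begin{equation}\label{eq:trivial}
1\le\kappa\le\min\{m,|T|\}.
\end{equation}
The results below are proved in the Appendices. The proofs do not assume the results of \cite{kn}.

\subsection{With a valve on every edge and equal sink potentials, the supremum of $\mathbf R$ is $\kappa^{1-1/n}$ in every topology}

\begin{thm}\label{thm:exact}
Let $G$ be any topology with one source, sinks at a common potential and a valve on every edge. For every $n\ge1$,
\[
\mathbf R^*(G)=\kappa(G)^{1-1/n}.
\]
\end{thm}

\noindent Thus, however intricate its loops, such a network has the same worst case as the worst of its branched subnetworks.

\subsection{With equal sink potentials, the comb number bounds the price of anarchy for every valve placement}

\begin{thm}\label{thm:poa}
Let $G$ be any topology with one source and sinks at a common potential. For every valve placement and every $n\ge1$,
\[
\kappa^{1-1/n}\le\mathbf R^*(G)\le\mathrm{PoA}^*(G)\le304\,\kappa .
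\]
For every $N\ge1$ there is a planar topology with $\kappa=N$ for which, with a valve on every edge, $\mathrm{PoA}^*(G)\ge N$ for all $n\ge1$.
\end{thm}

\noindent Consequently, for fixed $n>1$, each of $\mathbf R^*$ and $\mathrm{PoA}^*$ is bounded on a family of topologies if and only if the comb number is. This includes networks with valves at the sinks only.

\subsection{With a valve on every edge, the depth bound holds for dissimilar potentials}

In part (b) below there may be several sources, each with a prescribed potential and none receiving flow. Drops are then measured from any fixed level.

\begin{thm}\label{thm:heads}
Let every edge have a valve, let $n\ge1$, and let the sink potentials be arbitrary.
\begin{itemize}
\item[(a)] If there is one source and the sink potentials take $\ell$ distinct values, then
$\mathbf R\le\big(\kappa\min\{\kappa,\ell\}\big)^{1-1/n}$.
\item[(b)] For any number of sources, a continuous schedule of duration $t$ can be replaced by a discrete schedule of duration at most $m^{1-1/n}t$ that sends the same volume through every edge. In particular, $\mathbf R\le m^{1-1/n}$.
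\end{itemize}
\end{thm}

\section{Discussion}

\subsection{On branched networks the results give the bound of \cite{kn} and the conjecture of \cite{dkn}}

Suppose that $G$ is a tree in which every junction has at least two downstream branches leading to sinks. Then $\kappa=m$, and Theorem \ref{thm:exact} is the tight bound of \cite{kn}. For other trees it gives the exact value, in which only the branching junctions count towards the depth. Since the valve placement is immaterial in a tree with one source, Theorem \ref{thm:heads}(b) gives $\mathbf R\le m^{1-1/n}$ there with terminal valves alone and arbitrary sink potentials. This is the bound conjectured in \cite{dkn}, under our standing assumption that sinks do not return water.

\subsection{Comparing the comb number with the size of the network}

By (\ref{eq:trivial}), Theorem \ref{thm:exact} implies $\mathbf R\le|T|^{1-1/n}$ regardless of the number of pipes. The comb number can also be far smaller than both $m$ and $|T|$. Consider any number of districts that meet only at the source, each an arbitrarily large mesh feeding at most four tanks at the common level. Then $\kappa\le4$. For $n=1.85$, ON/OFF valves on all pipes need at most $1.9$ times as long as continuous valves, whatever the resistances and demands.

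\subsection{Adding edges can multiply the selfish supply time by nearly $\kappa$}

In a tree, discrete and selfish operation have the same worst case \cite{kn}. With loops and a valve on every edge they separate. At $n=1$, Theorem \ref{thm:exact} says that ON/OFF valves lose nothing, while the price of anarchy can approach $\kappa$. The example in Section \ref{sec:fan} starts with $N$ independent supply lines, which selfish consumers empty of demand in about one unit of time. Linking neighbouring lines forces the consumers to finish one after another, in at least about $N$ units. This is a form of Braess's paradox for supply time, as observed for trees in \cite{kn}. Its static counterpart for power-law networks is studied in \cite{ck}.

\subsection{What remains open}

The constant $304$ has not been optimized. Theorem \ref{thm:poa} decides boundedness but does not give the exact price of anarchy of each topology. For looped networks with dissimilar sink potentials and a valve on every edge, the worst case of $\mathbf R$ lies between $\kappa^{1-1/n}$ and $\min\{m,\kappa^2\}^{1-1/n}$. We do not know whether the lower value is always correct.

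\newpage
\appendix
\renewcommand{\appendixname}{}
\noindent{\large\textbf{Appendices}}

\section{Preliminary results}

This section collects five tools. The first four use standard arguments for monotone networks \cite{rock}; one-way edges with a power law also appear in \cite{gur}. The fifth relates combs to rooted path minors, which are studied in \cite{hlmr}. Except in Proposition \ref{prop:check} and Appendix \ref{app:depth}, there is one source.

Write $\alpha=1/n$ and $a_+=\max\{a,0\}$, and call $c_e=k_e^{-\alpha}$ the conductance of $e$. In any state the drop increases strictly along the flow. The flow therefore has no directed cycle and is a sum of flows $f_P>0$ along source--sink paths $P$. We fix one such decomposition and call its members \emph{flow paths}. For any function $\Phi$ on the nodes with $\Phi(s)=0$,
\begin{equation}\label{eq:parts}
\sum_ef_e\,\Delta_e\Phi=\sum_{j\in T}\Phi(j)\,q_j(f).
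\end{equation}

\begin{prop}\label{prop:check}
Let $\mathcal A$ be a set of edges, each given a direction, with none directed into a source or out of a sink. For any prescribed drops at the sources and sinks, there is a discrete state $(z,g)$ with $g_e=c_e(\Delta_ez)_+^\alpha$ for $e\in\mathcal A$ and no flow elsewhere.
\end{prop}

\begin{proof}
Minimize the differentiable convex function $\sum_{e\in\mathcal A}c_e(\Delta_ez)_+^{1+\alpha}$ over the drops at the junctions. Truncating $z$ to the range of the prescribed drops does not increase it, so a minimizer exists. The first-order conditions say that $g$ is conserved at the junctions.
\end{proof}

We call this a \emph{check-valve state} on $\mathcal A$. It is realized with ordinary ON/OFF valves by closing the edges with $g_e=0$.

The same minimization with $|\Delta_ez|$ in place of $(\Delta_ez)_+$ gives the usual equilibrium of a connected set of open edges containing $s$. Its drops lie in the prescribed range and are unique by strict convexity. Hence the flow of a discrete state is determined by the set of edges that carry it, and there are finitely many discrete flows. In such an equilibrium we treat a closed sink as a junction, so that it takes the drop of its neighbour.

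\begin{prop}\label{prop:mono}
Consider the equilibrium of a connected set of open edges containing $s$, in which no flow leaves a sink. Closing a sink does not increase the drop at any node and does not reduce the flow into any other sink.
\end{prop}

\begin{proof}
Let $u,u'$ be the drops before and after, and suppose that $U=\{u'>u\}$ is nonempty. It contains neither $s$ nor a sink that remains open. The net flow into $U$ is therefore nonnegative before and zero after. But $U$ has a boundary edge, and on every boundary edge the signed flow into $U$ increases strictly. This is a contradiction, so $u'\le u$. The second claim follows by applying this to the neighbour of an open sink.
\end{proof}

\begin{prop}\label{prop:share}
Suppose that for every continuous state $(w,f)$ and all weights $y_j>0$ there is a discrete flow $g$ with $\sum_jy_jq_j(f)\le\Gamma\sum_jy_jq_j(g)$. Then $t_d\le\Gamma t_{cv}$ for every demand.
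\end{prop}

\begin{proof}
There are finitely many discrete flows, so the hypothesis extends to $y\ge0$. By the separating hyperplane theorem, some convex combination of the vectors $\Gamma q(g)$ dominates $q(f)$. Apply this to each state of a continuous schedule of duration $t$ meeting $D$. We obtain a discrete schedule of duration at most $\Gamma t$ delivering at least $D$.

Such schedules form a compact set of duration vectors. Choose one that minimizes the sum, over the sinks, of the time during which the sink receives water. If sink $j$ had a surplus, we could close it for a short part of a state that serves it, keeping the other flow-carrying edges of that state open. By Proposition \ref{prop:mono} this gives a discrete state in which no other sink receives less. The demand would still be covered and the sum would decrease. So the chosen schedule meets $D$ exactly.
\end{proof}

For a node set $B$ not containing $s$, define the capacity
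\[
\cp(B)=\min\Big\{\sum_ec_e|\Delta_ev|^{1+\alpha}:\ 0\le v\le1,\ v(s)=0,\ v=1\text{ on }B\Big\}.
\]
It is monotone in $B$ and positive for $B\neq\emptyset$. Taking the maximum of two minimizers shows that it is subadditive.

\begin{prop}\label{prop:cap}
Let all $h_j=1$. In any continuous state, the flow paths that meet $B$ carry at most $\cp(B)$ in total. Hence the total demand $D(B)$ of the sinks in $B$ satisfies $D(B)\le t_{cv}\cp(B)$.
\end{prop}

\begin{proof}
Stop these paths at their first node in $B$. Their sum is a flow $\phi\le f$ of some value $F$, and $\sum_ek_e\phi_e^{n+1}\le\sum_e\phi_e\Delta_ew\le F$. For the minimizer $v$ defining $\cp(B)$, H\"older's inequality gives
\[
F=\sum_e\phi_e\Delta_ev\le\Big(\sum_ek_e\phi_e^{n+1}\Big)^{\frac1{n+1}}\cp(B)^{\frac n{n+1}}\le F^{\frac1{n+1}}\cp(B)^{\frac n{n+1}}.
\]
Thus $F\le\cp(B)$. Summing over a schedule gives the second claim.
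\end{proof}

A \emph{chain of length $L$} is a sequence $W_1,\dots,W_L$ of disjoint connected node sets, none containing $s$ and each containing a sink, in which consecutive sets are joined by an edge.

\begin{prop}\label{prop:chain}
There is no chain of length $2\kappa$.
\end{prop}

\begin{proof}
Given such a chain, follow a path from $s$ until it first meets the chain, in $W_p$ say. One of the sequences $W_p,\dots,W_1$ and $W_p,\dots,W_{2\kappa}$ has at least $\kappa+1$ members. Continue the path through these sets in order. Inside each of them, join the path to a sink. This gives a comb with $\kappa+1$ teeth.
\end{proof}

\section{The supremum of the relative time of operation}

The derivation has three steps. The first is an inequality in which the weights and the potentials of the sinks exchange roles. The second applies it twice to obtain the upper bounds. The third constructs resistances that approach the bound in any given topology.

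\subsection{Weights and potentials can be exchanged}

For a fixed linear network, reciprocity says that the flow for sink drops $h$, weighted by $y$, equals the flow for sink drops $y$, weighted by $h$. The following inequality takes its place for general $n$.

\begin{prop}\label{prop:exchange}
Let $(w,f)$ be a continuous state for the sink drops $h_j$, and let the weights $y_j>0$ take $\ell(y)$ distinct values. Let $(z,g)$ be a check-valve state on the directed support of $f$ for the drops $z(s)=0$, $z(j)=y_j^n$. Then
\begin{equation}\label{eq:exchange}
\sum_jy_j\,q_j(f)\le\min\{\kappa,\ell(y)\}^{1-\alpha}\sum_jh_j^\alpha\,q_j(g).
\end{equation}
\end{prop}

\begin{proof}
\emph{A test function.} Give a step from $x$ to a neighbour $x'$ the cost $(z(x')-z(x))_+$. Let $\rho(x,x')$ be the least cost of a path in $G$ from $x$ to $x'$, where edges may be traversed in either direction. Then $\rho$ satisfies the triangle inequality and $\rho(s,j)\ge y_j^n$. In the manner of McShane's extension formula \cite{mcs}, but with a separate slope for each sink, put
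\[
\Phi_j(x)=y_j-y_j^{1-n}\rho(x,j),\qquad \Phi=\max\Big\{0,\ \max_{j\in T}\Phi_j\Big\}.
\]
Then $\Phi(s)=0$ and $\Phi(j)\ge y_j$. For all nodes $x,x'$ the triangle inequality gives
\begin{equation}\label{eq:lip}
\Phi_j(x')\le\Phi_j(x)+y_j^{1-n}\rho(x,x').
\end{equation}
Traversing a flow-carrying edge of $g$ backwards costs nothing. By (\ref{eq:lip}), $\Phi$ is therefore nondecreasing along every flow path of $g$.

Call an edge $e=(x,x')$ in the support of $f$ \emph{active} if $\Delta_e\Phi>0$. For such an edge choose a sink $j(e)$ with $\Phi(x')=\Phi_{j(e)}(x')$, and put
\[
\theta_e=\Phi(x'),\qquad\beta_e=y_{j(e)},\qquad\text{so that}\quad0<\theta_e\le\beta_e .
\]
By (\ref{eq:lip}), $\Delta_e\Phi\le\beta_e^{1-n}(\Delta_ez)_+$. Hence $g_e>0$ and $c_e(\Delta_e\Phi)^\alpha\le\beta_e^{\alpha-1}g_e$. Since $f_e\le c_e(\Delta_ew)^\alpha$,
\[
f_e\,\Delta_e\Phi\le g_e\,(\Delta_ew)^\alpha\Big(\frac{\Delta_e\Phi}{\beta_e}\Big)^{1-\alpha}.
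\]
Use (\ref{eq:parts}), discard the inactive edges, whose terms are nonpositive, and decompose $g$ into its flow paths. Along a flow path $P$ of $g$ the increments $\Delta_ew$ are positive, and they sum to the drop $h_P$ of its sink. H\"older's inequality on each path gives
\begin{equation}\label{eq:paths}
\sum_jy_jq_j(f)\le\sum_Pg_P\,h_P^\alpha\,S_P^{\,1-\alpha},\qquad
S_P=\sum_{e\in P\text{ active}}\frac{\Delta_e\Phi}{\beta_e}.
\end{equation}
For $\alpha=1$ the last factor is read as $1$. It remains to show that $S_P\le\min\{\kappa,\ell(y)\}$.

\emph{A tooth for each active edge.} Let $e=(x,x')$ be active, let $j=j(e)$, and let $P_e$ be a least-cost path from $x'$ to $j$. We claim that
\begin{equation}\label{eq:band}
\theta_e\le\Phi(v)\le\beta_e\qquad\text{for every node $v$ of }P_e.
\end{equation}
Indeed, $\rho(x',j)=\rho(x',v)+\rho(v,j)$, so
\[
\Phi_j(v)=\theta_e+y_j^{1-n}\rho(x',v)\ge\theta_e .
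\]
For a sink $i$ with $y_i\le y_j$ we have $\Phi_i(v)\le y_i\le\beta_e$. For a sink $i$ with $y_i>y_j$ we have $y_i^{1-n}\le y_j^{1-n}$, and (\ref{eq:lip}) gives
\[
\Phi_i(v)\le\theta_e+y_i^{1-n}\rho(x',v)\le\Phi_j(v)\le\beta_e .
\]
This proves (\ref{eq:band}).

\emph{Counting teeth.} Among the active edges of $P$, choose $e_1$ with the least $\beta_e$. Remove all active edges with $\theta_e\le\beta_{e_1}$, which include $e_1$. Since $\Phi$ is nondecreasing along $P$ and starts at $0$, their increments $\Delta_e\Phi$ sum to at most $\beta_{e_1}$. Each has $\beta_e\ge\beta_{e_1}$, so together they contribute at most $1$ to $S_P$.

Repeat with the remaining active edges until none is left. If $e_1,\dots,e_r$ are the chosen edges, then $S_P\le r$ and
\[
0<\theta_{e_1}\le\beta_{e_1}<\theta_{e_2}\le\beta_{e_2}<\dots<\theta_{e_r}\le\beta_{e_r}.
\]
The $\beta_{e_i}$ are distinct weights, so $r\le\ell(y)$. By (\ref{eq:band}), the paths $P_{e_1},\dots,P_{e_r}$ are node-disjoint and avoid $s$. Each joins a node of $P$ to a sink, so $r\le\kappa$.
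\end{proof}

\subsection{Two exchanges give the upper bounds}

The state $(z,g)$ in Proposition \ref{prop:exchange} belongs to an auxiliary network whose sink drops are $y_j^n$. Apply the proposition to this state with the weights $h_j^\alpha$, which take $\ell$ distinct values. The resulting check-valve state $(u,g')$ has sink drops $(h_j^\alpha)^n=h_j$, so it is a discrete state of the original network. It satisfies
\[
\sum_jh_j^\alpha q_j(g)\le\min\{\kappa,\ell\}^{1-\alpha}\sum_jy_jq_j(g').
\]
Combining this with (\ref{eq:exchange}),
\[
\sum_jy_jq_j(f)\le\big(\kappa\min\{\kappa,\ell\}\big)^{1-\alpha}\sum_jy_jq_j(g').
\]
Proposition \ref{prop:share} now gives Theorem \ref{thm:heads}(a). The case $\ell=1$ is the upper bound in Theorem \ref{thm:exact}.

\subsection{Every topology approaches the bound}\label{sec:lower}

We show that $\mathbf R^*(G)\ge\kappa^{1-\alpha}$ for every valve placement. The use of rapidly increasing resistances along a main line comes from \cite{kn}.

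Take a largest comb in the subtree form of Section \ref{sec:comb}, and number its sinks $1,\dots,\kappa$ along the main line. The branch points cut the main line into $\kappa$ segments. Fix $M>1$ and give segment $i$ the total resistance $M^i$. Give each branch the total resistance $\eta$, and each edge outside the comb the resistance $1/\eta$. We shall let $\eta\to0$. Put
\[
K_i=M+\dots+M^i,\qquad Q_i=(\kappa M^i)^{-\alpha},\qquad D_i=Q_i-Q_{i+1},
\]
with $Q_{\kappa+1}=0$. All other sinks have zero demand. Then
\begin{equation}\label{eq:weighted}
\sum_iK_i^\alpha D_i\ge\kappa^{1-\alpha}(1-M^{-\alpha}).
\end{equation}

\subsubsection{Continuous valves}

Among flows in $G$ delivering the rates $D_i$, minimize $\sum_ek_e|f_e|^{n+1}$. The Lagrange multipliers give drops $w$, with $w(s)=0$, for which every edge obeys (\ref{eq:law}). Comparison with the flow confined to the comb shows that the minimum stays bounded as $\eta\to0$. So the flows outside the comb tend to zero, the flow in segment $i$ tends to $Q_i$, and the drop at sink $i$ tends to $i/\kappa$.

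Let $\omega$ be the largest of these $\kappa$ drops, so that $\omega\to1$. Divide the drops by $\omega$ and the flows by $\omega^\alpha$, and let the terminal valves absorb the remaining potential. This is a continuous state that uses terminal valves only. Hence $t_{cv}\le\omega^\alpha=1+o(1)$.

\subsubsection{Discrete valves}

We claim that all discrete flows satisfy $\sum_iK_i^\alpha q_i\le1+o(1)$, even with a valve on every edge. Take any sequence of discrete states with $\eta\to0$. Drops on the support lie in $[0,1]$, and flows are bounded by the total conductance at $s$. We may thus pass to a subsequence with fixed directed support on which drops and flows converge.

The limit flow is confined to the comb, because every other edge carries at most $\eta^\alpha$. If it is nonzero, let $i$ be the first sink that receives water. The drop at the end of segment $i$ is then $1$, since a branch has zero resistance in the limit. Nothing can flow further along the main line. So only sink $i$ is served, $K_iq_i^n=1$, and the weighted sum equals $1$. This proves the claim.

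By (\ref{eq:weighted}), $t_d\ge\kappa^{1-\alpha}(1-M^{-\alpha})/(1+o(1))$. Letting $\eta\to0$ and then $M\to\infty$ proves the lower bound and completes the proof of Theorem \ref{thm:exact}.

\section{Bounds on the price of anarchy}

The selfish schedule is a discrete schedule for every placement, so $\mathbf R\le\mathrm{PoA}$. Removing valves can only increase $t_{cv}$. In view of Section \ref{sec:lower}, the inequalities of Theorem \ref{thm:poa} therefore follow if $t_s\le304\kappa\,t_{cv}$ with a valve on every edge. We prove this by tracing a late consumer backwards in time and building a long chain from the consumers that delay it.

Scale the demands so that $t_{cv}=1$. Then $D(B)\le\cp(B)$ by Proposition \ref{prop:cap}. For $0\le\tau<t_s$, let $u^\tau$ be the drops in selfish operation, with closed sinks treated as junctions. Let $q^\tau(A)$ be the flow into a set $A$ of sinks. Every edge obeys (\ref{eq:law}), $0\le u^\tau\le1$, and $u^\tau$ is nonincreasing in $\tau$ by Proposition \ref{prop:mono}.

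All node sets below avoid $s$. Write $Z(B,X,\tau,\varepsilon)$ for the set of nodes reachable from $B$ by paths whose nodes all lie in $\{u^\tau>\varepsilon\}\setminus X$.

\subsection{A region of large drop contains sinks that draw heavily}

\begin{prop}\label{prop:trap}
Let $0<\varepsilon\le1/2$, let $B$ and $X$ be disjoint, and let $u^\tau\ge2\varepsilon$ on $B$. Let $A$ be the set of sinks in $Z=Z(B,X,\tau,\varepsilon)$ that are open at time $\tau$. Then
\[
q^\tau(A)\ge\varepsilon\cp(B)-2\cp(X).
\]
\end{prop}

\begin{proof}
Let $\bar u=\min\{1,(u^\tau-\varepsilon)_+/\varepsilon\}$, let $v_X$ be the minimizer for $\cp(X)$, and put $v=\max\{v_X,\ \bar u\,\mathbf 1_Z\}$. This function is admissible for $\cp(B)$.

On an edge with an end in $X$, or with no end in $Z$, we have $|\Delta_ev|\le|\Delta_ev_X|$. On any other edge, each end lies in $Z$ or has $\bar u=0$. Hence
\[
|\Delta_ev|^{1+\alpha}\le|\Delta_ev_X|^{1+\alpha}+|\Delta_e\bar u|^{1+\alpha}.
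\]
The selfish flow is $g_e=c_e|\Delta_eu^\tau|^\alpha$, so $c_e|\Delta_e\bar u|^\alpha\le\varepsilon^{-\alpha}g_e\le g_e/\varepsilon$. Therefore
\[
\cp(B)\le\cp(X)+\frac1\varepsilon\sum_{e\text{ meeting }Z}g_e|\Delta_e\bar u| .
\]
Along a flow path, $\bar u$ rises monotonically from $0$ to $1$. The sum is thus at most the flow carried by the paths that meet $Z$. Such a path either meets $X$ or stays in $Z$ and ends in $A$. By Proposition \ref{prop:cap}, the sum is at most $\cp(X)+q^\tau(A)$, and the claim follows.
\end{proof}

\begin{prop}\label{prop:grow}
Let $A$ be a set of sinks open at time $\tau$ and disjoint from $X$, with $\cp(A)\ge8\cp(X)$. For $0\le\sigma\le\tau$, let $A_\sigma$ be the set of sinks in $Z(A,X,\sigma,1/2)$ that are open at time $\sigma$. Then $\cp(A_{\tau-8p})\ge2^p\cp(A)$ for every integer $p$ with $0\le8p\le\tau$.
\end{prop}

\begin{proof}
The sets $A_\sigma$ contain $A$ and grow as $\sigma$ decreases. Also $Z(A_\sigma,X,\sigma,1/2)=Z(A,X,\sigma,1/2)$. Proposition \ref{prop:trap} with $B=A_\sigma$ therefore gives $q^\sigma(A_\sigma)\ge\cp(A_\sigma)/4$. For $8\le\sigma\le\tau$ it follows that
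\[
\cp(A_{\sigma-8})\ge D(A_{\sigma-8})\ge\int_{\sigma-8}^{\sigma}q^t(A_t)\,dt\ge2\cp(A_\sigma).\qedhere
\]
\end{proof}

\subsection{A long selfish schedule contains a long chain}

Suppose that $t_s>\tau_0:=304\kappa$. For $i=1,\dots,2\kappa$ we construct disjoint node sets $X$ and $Y\ne\emptyset$, a time $\tau\in[0,\tau_0]$ and an integer $r\ge1$ such that:
\begin{itemize}
\item[(i)] every component of $Y$ is the last set of a chain of length $i$ whose other sets lie in $X$;
\item[(ii)] $u^\tau\ge2^{-r}$ on $Y$;
\item[(iii)] $\cp(Y)\ge2^{r+5}\cp(X)$;
\item[(iv)] $\tau\ge\tau_0-152(i-r)$.
\end{itemize}
For $i=1$, take $X=\emptyset$, $r=1$, $\tau=\tau_0$, and let $Y$ consist of one sink that is open at time $\tau_0$.

Given stage $i<2\kappa$, put $C=\cp(Y)$ and $Z=Z(Y,X,\tau,2^{-r-1})$. Let $A$ be the set of sinks in $Z$ open at time $\tau$. By Propositions \ref{prop:cap} and \ref{prop:trap} and by (iii),
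\begin{equation}\label{eq:A}
\cp(A)\ge q^\tau(A)\ge2^{-r-2}C\ge8\cp(X).
\end{equation}
Let $Y'$ be the union of the components of $Z\setminus Y$ that contain a sink. Each of them is adjacent to $Y$, and $A\subseteq Y\cup Y'$.

\subsubsection{Case 1, $\cp(Y')\ge2^{r+7}C$}

Take $(X\cup Y,\,Y',\,\tau,\,r+1)$ as stage $i+1$. Each component of $Y'$ extends the chain of an adjacent component of $Y$, which gives (i). Property (ii) holds on all of $Z$. Property (iii) follows from $\cp(X\cup Y)\le2C$. Property (iv) holds because $i-r$ is unchanged.

\subsubsection{Case 2, $\cp(Y')<2^{r+7}C$}

Put $X'=X\cup Y\cup Y'$. By subadditivity and (\ref{eq:A}),
\[
\cp(X')\le2^{r+8}C\le2^{2r+10}\cp(A).
\]
Let $\sigma=\tau-8(2r+17)$. Since $8(2r+17)\le152r$, property (iv) gives $\sigma\ge\tau_0-152i\ge0$. Proposition \ref{prop:grow}, applied to $A$ and $X$, now yields $\cp(A_\sigma)\ge2^7\cp(X')$.

Let $Y''$ be the union of the components of $Z(A,X,\sigma,1/2)\setminus X'$ that contain a sink. Since $A_\sigma\subseteq Y''\cup X'$, we have $\cp(Y'')\ge2^6\cp(X')>0$. Take $(X',\,Y'',\,\sigma,\,1)$ as stage $i+1$. Properties (ii)--(iv) hold by construction.

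For (i), every component of $Y\cup Y'$ contains a component of $Y$ and can replace it as the last set of its chain. Every component of $Y''$ is adjacent to $Y\cup Y'$, because it is joined to $A$ within $Z(A,X,\sigma,1/2)$, which avoids $X$. It therefore extends one of these chains.

\medskip
In both cases the construction continues. Stage $2\kappa$ contradicts Proposition \ref{prop:chain}, so $t_s\le304\kappa$.

\subsection{A planar network with a linear price of anarchy}\label{sec:fan}

Take sinks $j=1,\dots,N$ and junctions $a_j,b_j$. Let $M>4N$ and $\gamma_j=M^{-2j}$. Line $j$ is the path $s,a_j,b_j,j$, whose edges have conductances $M\gamma_j$, $\gamma_j$ and $2M\gamma_j$ in this order. For $j\ge2$, add a link $b_{j-1}a_j$ of conductance $M^2\gamma_j$. The network is planar, and the path $s,a_1,b_1,a_2,\dots,b_N$ shows that $\kappa=N$. Let $D_j=\gamma_j$. Closing the links makes the lines independent and gives $t_{cv}\le1+2/M$.

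In selfish operation, water reaches sink $j$ only through $a_jb_j$ or through the edges $sa_i$ with $i>j$. The latter carry at most $2\gamma_j/M$ together. Hence $q_j\le(1+2/M)\gamma_j\le2\gamma_j$ at all times.

Suppose that sink $j-1$ is open. Then $u(b_{j-1})\ge1-M^{-n}$. If water flows from $a_j$ to $b_j$, the flow from $a_j$ to $b_{j-1}$ is at most the supply of $a_j$, which is at most $M\gamma_j$. This gives $u(a_j)\ge1-2M^{-n}$, so the flow from $a_j$ to $b_j$ is at most $2\gamma_j/M$. Thus $q_j\le4\gamma_j/M$ while sink $j-1$ is open.

Let $t_j$ be the closing time of sink $j$, and let $t_0=0$. Integrating the two bounds on $q_j$,
\[
1\le\frac4M\,t_{j-1}+\Big(1+\frac2M\Big)(t_j-t_{j-1})_+ .
\]
Either $t_s>N$, or every difference $t_j-t_{j-1}$ is at least $(1-4N/M)/(1+2/M)$. Letting $M\to\infty$ gives $\mathrm{PoA}^*(G)\ge N$ and completes the proof of Theorem \ref{thm:poa}.

\section{The depth bound for dissimilar potentials}\label{app:depth}

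To prove Theorem \ref{thm:heads}(b), it suffices to replace one continuous state $(w,f)$ with $f\neq0$, active for unit time. Give each directed edge in the support of $f$ the quota $f_e$. Run a check-valve state $(u,g)$ on the edges with positive remaining quota until one more quota is exhausted, and repeat.

The remaining quotas are nonnegative, conserved at junctions and supported on an acyclic set of edges. Unless they all vanish, they are therefore positive along some source--sink path $P$. The prescribed drops at its ends differ by $h_P=\sum_{e\in P}\Delta_ew>0$, and the current state satisfies
\begin{equation}\label{eq:alive}
h_P^\alpha=\Big(\sum_{e\in P}\Delta_eu\Big)^\alpha\le\sum_{e\in P}(\Delta_eu)_+^\alpha=\sum_{e\in P}k_e^\alpha g_e .
\end{equation}
In particular $g\ne0$, so each stage ends in finite time. Each stage exhausts an edge, so the process stops with all quotas delivered exactly.

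Choose $P$ with positive remaining quotas at the start of the last stage. Its edges were available in every stage, so (\ref{eq:alive}) holds throughout. Integrating over the total duration $t$ and applying H\"older's inequality,
\[
t\,h_P^\alpha\le\sum_{e\in P}k_e^\alpha f_e\le\sum_{e\in P}(\Delta_ew)^\alpha\le m^{1-\alpha}h_P^\alpha .
\]
Hence $t\le m^{1-1/n}$. \qed

\end{document}
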